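# An All-or-Nothing Threshold for Recursively Projected TD(λ) Target Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The safe distributional actor-critic (SDAC) trains an $M$-atom quantile critic on a TD($\lambda$) target that is compressed to $N$ atoms after every backward step. We ask how large $N$ must be for the critic to learn return distributions that it can represent exactly. The answer is a threshold at $N=M/(1-\lambda)$. Above it, the limiting critic is always correct. At any constant fraction of it, the worst-case error tends to the entire range of returns as $M\to\infty$ and $\lambda\to1$. We also determine the worst-case error on arbitrary problems, up to absolute constants, as a function of $M$, $N$, $\lambda$ and the discount factor. This extends the sharp one-step rate to multi-step targets and shows that compression to $O(M)$ atoms cancels their advantage in approximation error. Other fixed quantile levels and weights face the same obstacle, whereas a random offset removes it. With the published hyperparameters of SDAC, a delayed coin flip already makes the critic report half of the true expected cost.

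## 1 Introduction

Safe reinforcement learning (RL) relies on critics to decide whether a policy meets its constraints. An underestimated cost can cause an unsafe policy to be accepted. To lower this bias, Kim et al. (2023) train quantile critics on a TD($\lambda$) mixture of multi-step targets. The mixture gains atoms at each step, so their algorithm, SDAC, repeatedly projects it onto $N$ atoms. They choose $N$, which they call $M'$, larger than the critic size $M$ to limit the loss of information.

Two questions about this construction remain: **1)** whether it preserves a correct critic and **2)** how much of the advantage of multi-step learning survives it. The convergence theorem of Kim et al. concerns the unprojected operator. Existing approximation bounds allow one projection per update (Tang et al., 2022; Rowland et al., 2024). Here a projection occurs at every step of every trajectory, and its errors feed back through the critic.

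In this paper, we answer both questions for on-policy tabular evaluation. For the first, we consider problems whose true return distributions all have $M$ equally weighted atoms. One-step, Monte Carlo and unprojected TD($\lambda$) targets solve these problems exactly. With returns scaled to $[0,1]$, the recursive target has the following worst-case Wasserstein error.

| Value of $N(1-\lambda)$ | Worst-case error over all horizons |
|---|---|
| Below $1/2$ | $0$, because the target becomes Monte Carlo |
| $1/(2w)$, where $1/e\le w\le1$ | Tends to $1-w+w\ln w$ as $M\to\infty$ |
| Tending to infinity, but at most $sM$ for a fixed $s<1$ | Tends to $1$ as $\lambda\to1$ |
| Above $M$ | $0$ |

For the second question, we show that if $\gamma\ge1/2$ and $N(1-\lambda)\ge3/2$, the worst-case error over all problems is

$$\Theta\left(\min\left\{1,\ \frac{1-\gamma\lambda}{M(1-\gamma)}+\frac1{N(1-\gamma)}\right\}\right).$$

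The previously known sharp rate covers $\lambda=0$. We also obtain the corresponding rate for the mean-std constraint of SDAC.

## 2 Background

**Policy Evaluation.** A *problem* consists of a finite Markov chain $(x_t)$, costs $c(x,x')\in[0,1]$ and a discount factor $\gamma\in(0,1)$. The states may be the state-action pairs of a fixed policy. Let $\nu(x)$ be the law of the normalized return

$$Z=(1-\gamma)\sum_{t\ge0}\gamma^tc(x_t,x_{t+1}),\qquad x_0=x.$$

A mean-std constraint bounds $\mathbb E[Z]+\kappa\,\mathrm{Std}[Z]$, where $\kappa\ge0$ sets the risk level.

**Quantile Projection.** For a law $\mu$ on $[0,1]$, let $G_\mu(z)=\mu((z,\infty))$, and let $Q_\mu$ be its lower quantile function. We use the distances

$$W_1(\mu,\mu')=\int_0^1|G_\mu-G_{\mu'}|\,dz,\qquad W_\infty(\mu,\mu')=\sup_\tau|Q_\mu(\tau)-Q_{\mu'}(\tau)|.$$

The projection $\Pi_N\mu$ of Dabney et al. (2018) places mass $1/N$ at each point $Q_\mu((2i-1)/(2N))$. Let $r_N$ round to the nearest multiple of $1/N$, with ties rounded down. Since $Q_\mu(\tau)>z$ exactly when $G_\mu(z)>1-\tau$,

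$$G_{\Pi_N\mu}(z)=r_N(G_\mu(z)).\tag{1}$$

**Recursive TD($\lambda$) Target.** A critic $\eta$ assigns $M$ equally weighted atoms in $[0,1]$ to each state. Let $\lambda\in[0,1)$ and $f_t(z)=(1-\gamma)c(x_t,x_{t+1})+\gamma z$. In this setting, Algorithm 2 of Kim et al. (2023) computes

$$Y_t=(f_t)_\#\,\Pi_N\big((1-\lambda)\eta(x_{t+1})+\lambda Y_{t+1}\big),\tag{2}$$

where the sum is a mixture and $\#$ denotes pushforward. The expected quantile regression loss is minimized by

$$(\mathcal T\eta)(x)=\Pi_M\,\mathbb E[Y_0\mid x_0=x].$$

Mixing and quantile projection do not increase the largest $W_\infty$ distance, while $f_t$ multiplies it by $\gamma$. Hence $Y_0$ has a limit as the trajectory length grows, independent of how (2) is initialized. We use this limit. For the same reason, $\mathcal T$ is a $\gamma$-contraction, and its iterates converge to a unique critic $\hat\eta$.

We assume that $M$ divides $N$, as in SDAC. The notation $N=\infty$ means that the projection in (2) is omitted.

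**Worst-Case Error.** The error of a problem is $\max_xW_1(\hat\eta(x),\nu(x))$. Let $\mathcal E(\gamma)$ be its supremum over problems with discount factor $\gamma$. A problem is *representable* if every $\nu(x)$ consists of $M$ equally weighted atoms, with repetitions allowed. Let $\mathcal E_{\rm rep}$ be the supremum of the error over all representable problems and all $\gamma$.

## 3 Main Results

We first locate the threshold, then quantify the effect of the horizon, and finally consider other projections. The results depend on

$$w=\frac1{2N(1-\lambda)},\qquad w_0=\frac{\lfloor Nw\rfloor}{N}.$$

To interpret $w$, follow one tail probability through (2). By (1), a target value $y$ and a critic value $v$ produce $r_N((1-\lambda)v+\lambda y)$. This equals $y$ whenever $|y-v|<w$. Thus the target stops responding inside a *dead band* around the critic.

### 3.1 Threshold for Representable Problems

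**Theorem 3.1.**

*(a) If $N(1-\lambda)>M$ or $N(1-\lambda)<1/2$, then $\mathcal E_{\rm rep}=0$.*

*(b) If $1/(2M)<w_0\le1$ and $\delta=1-1/(2Mw_0)$, then*

$$\mathcal E_{\rm rep}\ge1-\frac{9w_0}{\delta}\ln\frac e{w_0}.$$

*In particular, $\mathcal E_{\rm rep}\to1$ whenever $\lambda\to1$, $N(1-\lambda)\to\infty$ and $N(1-\lambda)\le sM$ for a fixed $s<1$.*

In the examples behind (b), failure is almost certain, yet the critic assigns it almost no probability. If $N=2M$ and $\lambda\in[3/4,1)$ is fixed, then $\delta\ge1/2$. Adding atoms at the ratio used in SDAC therefore drives $\mathcal E_{\rm rep}$ to $1$.

The proof is given in Appendices A.1 and A.2. When outcomes are revealed slowly, target values far from the critic are pulled to the edge of the dead band. The critic then behaves like a Huber location estimate and treats rare failures as outliers. Composing such stages hides almost all failures. The next theorem limits how far this can go.

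**Theorem 3.2.** *Let $g(u)=1-u+u\ln u$. If $0<u\le\min\{1,\ w-1/N-1/(2M)\}$, then for every $\gamma$,*

$$\mathcal E(\gamma)\le g(u)+\frac1{2M}.$$

*Moreover, if $M\to\infty$ and $w\to w_*\in[1/e,1]$, then $\mathcal E_{\rm rep}\to g(w_*)$.*

Appendix A.3 contains the proof. For $3/M\le w\le1$, we may take $u=w/2$, and $\delta\ge3/4$. The two theorems then give $1-\mathcal E_{\rm rep}=\Theta(w\ln(e/w))$, so the logarithm in Theorem 3.1 is necessary.

### 3.2 Error at a Given Horizon

**Theorem 3.3.** *Let*

$$B=\min\left\{1,\ \frac{1-\gamma\lambda}{M(1-\gamma)}+\frac1{N(1-\gamma)}\right\},$$

*where $N=\infty$ is allowed. Then $\mathcal E(\gamma)\le B$. If $\gamma\ge1/2$ and $N(1-\lambda)\ge3/2$, then $\mathcal E(\gamma)=\Theta(B)$. If also $\gamma\ge\lambda$, the largest possible underestimate of the mean-std constraint is $\Theta(B+\kappa\sqrt B)$. All implicit constants are absolute.*

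The proof is in Appendix A.4. Without compression, choosing $1-\lambda=O(1-\gamma)$ gives error $O(1/M)$ at every horizon. With $N=O(M)$, the error returns to the one-step order $\min\{1,1/(M(1-\gamma))\}$ for every $\lambda$ covered by the theorem.

### 3.3 Other Projections

One might place more atoms in the tails or give them unequal weights. Replace $\Pi_N$ in (2) by

$$\mu\longmapsto\sum_{i=1}^Na_i\,\delta_{Q_\mu(\tau_i)},$$

with any fixed probability weights $a_i$ and levels $\tau_i\in(0,1]$. Equation (1) then holds with $r_N$ replaced by $R(q)=\sum_i a_i\mathbf 1\{q>1-\tau_i\}$. The definitions of $\hat\eta$ and $\mathcal E_{\rm rep}$ carry over, and $M$ need not divide $N$.

**Theorem 3.4.** *Suppose that $M\ge100$ and $|R(q)-q|\le(1-\lambda)/100$ for all $q\in[0,1]$. If $\mathcal E_{\rm rep}\le1/100$, then*

$$N\ge\frac{M}{120(1-\lambda)}.$$

The assumption on $R$ keeps every tail probability of the target within $1/100$ of its unprojected value. It excludes the collapse to Monte Carlo. We prove the theorem in Appendix A.5.

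A standard device, systematic resampling, avoids this obstacle.

**Proposition 3.5.** *At step $t$ of (2), use equal weights and the levels $(i-\zeta_t)/N$, where the $\zeta_t$ are independent and uniform on $(0,1)$. For every $N\ge1$, the resulting operator equals the operator with $N=\infty$. Given the trajectory, every tail probability of the target has variance at most*

$$\min\left\{\frac1{4N^2(1-\lambda^2)},\ \frac1{N(1+\lambda)}\right\}.$$

One random number per step therefore restores exactness on representable problems and removes the $N$ term from Theorem 3.3. The calculation appears in Appendix A.6.

## 4 Related Work

**Quantile Critics.** Dabney et al. (2018) introduced the projection and its $W_\infty$ analysis. In our normalization, Rowland et al. (2024) bound the one-step error by $1/(2M(1-\gamma))$. The preprint arXiv:2612.18265 gives a lower bound of matching order using a rare transition. Theorem 3.3 builds on these two arguments and accounts for both the trace and its compression. Cheng et al. (2026) study the separate statistical error of learning the one-step fixed point.

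**Multi-Step Distributional Targets.** Gruslys et al. (2018) and Tang et al. (2022) develop distributional versions of Retrace. Tang et al. also analyze quantile approximation, with the projection applied after the multi-step operator. Nam et al. (2021) form $\lambda$-targets by randomly replacing samples. We know of no earlier analysis of the fixed point of (2), or of a threshold in its number of target atoms.

**Rounding and Quantile Summaries.** Dead bands, including the width $w$, are classical in fixed-point recursive filters (Jackson, 1969). Here the input to the filter is itself learned from the average output. Our lower bound uses the clipped estimating equation of Huber (1964), and Lemma A.4 is in the spirit of the inequality of John and Nirenberg (1961).

Proposition 3.5 applies systematic resampling (Kitagawa, 1996), which acts on tail probabilities as stochastic rounding (Connolly et al., 2021). Random offsets also appear in streaming quantile summaries (Karnin et al., 2016). Such summaries keep additional state and fall outside Theorem 3.4.

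## 5 Worked Example

**Task.** We use the SDAC values $M=25$, $N=50$ and $\lambda=0.97$. From $x_j$, the chain moves deterministically through $x_{j-1},\dots,x_1$ at zero cost. It then enters an absorbing failure state with probability $8/25$ and an absorbing safe state otherwise. These states have costs $1$ and $0$, respectively. The return from $x_j$ is $\gamma^j$ on failure and $0$ otherwise, so the problem is representable.

**Results.** On a safe trajectory, no target atom ever indicates failure, since $50\cdot0.03\cdot8/25=0.48$ rounds to zero.

Suppose that $k$ target atoms indicate failure on a failing trajectory. The critic then has $m=\mathrm{round}(0.16k)\le8$ failure atoms, and one backward step replaces $k$ by

$$\mathrm{round}\big(k-0.03(k-2m)\big).$$

For $25\le k\le50$, we have $17\le k-2m\le35$, so $k$ decreases by one. At $k=24$, we have $k-2m=16$, and $k$ stops changing.

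| $j$ | 1 | 5 | 11 | 17 | 23 | $\ge27$ |
|---|---|---|---|---|---|---|
| Target failure atoms $k$ | 50 | 46 | 40 | 34 | 28 | 24 |
| Critic failure atoms $m$ (true value: 8) | 8 | 7 | 6 | 5 | 4 | 4 |

For every $j\ge23$ and every $\gamma$, the critic reports exactly half of the expected cost. At SDAC's risk level $\alpha=0.25$, where $\kappa\approx1.27$, it underestimates the constraint by about 31%. With random offsets, the fixed point is exact, and the added noise in each tail probability has standard deviation below $0.042$.

## 6 Limitation

Our results concern tabular, on-policy fixed points and do not measure the effect in neural network training. Errors near $1$ require long horizons, as Theorem 3.3 shows. The exact limiting curve for $0<w_*<1/e$ remains open, as does the behavior when $N(1-\lambda)/M$ approaches $1$ very quickly from below.

We analyze the published pseudocode with the standard quantile projection and no termination flags. Projections that interpolate between atoms are not covered. SDAC also draws a fresh action for bootstrapping, whereas (2) uses the next state-action pair of the trajectory. The two agree with one action per state, so all our lower bounds apply to both. The upper bound in Theorem 3.2 relies on our convention.

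## 7 Conclusion

Giving a recursive target a constant multiple of the critic's atoms does not make compression harmless. Outside the Monte Carlo regime, the relevant scale is $M/(1-\lambda)$, where the worst-case error on representable problems falls from almost $1$ to exactly $0$. Randomizing the quantile offset gives the unprojected fixed point with any number of target atoms.

## Appendix A: Proofs

### A.1 Reduction to a Scalar Recursion

We write the unprojected target as

$$\bar Y_t=(1-\lambda)\sum_{i\ge0}\lambda^i(f_t\circ\cdots\circ f_{t+i})_\#\,\eta(x_{t+i+1}).\tag{3}$$

If $\eta=\nu$, the Markov property gives $\mathbb E[\bar Y_0\mid x_0=x]=\nu(x)$.

Let $h_v(y)=R((1-\lambda)v+\lambda y)$. Here $R=r_N$, except that $R$ is the identity for $N=\infty$ and is the general rounding function in Appendix A.5. The map $h_v(y)$ is nondecreasing in both arguments. For finite $N$, the range $V$ of $R$ has at most $N+1$ points, including $0$ and $1$. Every orbit of $h_v$ in $V$ is monotone, and therefore constant after $N$ steps.

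**Definition.** A *coin process* is a finite Markov chain that is acyclic apart from two absorbing states, $0$ (safe) and $1$ (failure). Let $p(x)$ be the failure probability from $x$. The process is *representable* if every $p(x)$ is a multiple of $1/M$.

At an absorbing state $i$, set $y(i)=\hat y(i)=v(i)=i$. At any other state $x$, with random successor $x'$, set

$$y(x)=\hat y(x'),\qquad v(x)=r_M(\mathbb E\,y(x)),\qquad \hat y(x)=h_{v(x)}(y(x)).$$

Thus $v(x)$ is a number, while $y(x)$ and $\hat y(x)$ depend on the path from $x$.

**Lemma A.1.** *Suppose that a coin process is absorbed from $x$ within $n$ steps. For every $\gamma$, some problem has a state where $\nu$ is the law of $\gamma^n\mathrm{Ber}(p(x))$ and $\hat\eta$ is the law of $\gamma^n\mathrm{Ber}(v(x))$. If the coin process is representable, so is the problem, and $\mathcal E_{\rm rep}\ge|p(x)-v(x)|$.*

*Proof.* Use the states $(s,j)$ such that $0\le j\le n$ and $s$ is absorbed within $j$ steps. The first coordinate follows the coin process. The second counts down to zero and stays there. The cost is $1$ at $(1,0)$ and $0$ elsewhere. The return from $(s,j)$ is then $\gamma^j\mathrm{Ber}(p(s))$.

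Consider the critic that assigns $\gamma^j\mathrm{Ber}(v(s))$ to $(s,j)$. Its target at $(i,0)$ is $\delta_i$. By (1), (2) and induction on $j$, its target at $(s,j)$ has mass $y(s)$ at $\gamma^j$ and the remaining mass at $0$. This critic is therefore the fixed point. Letting $\gamma\to1$ proves the last claim. ∎

Let $\operatorname{clip}$ denote truncation to $[-w_0,w_0]$.

**Lemma A.2.** *Let $R=r_N$ and $v,y\in V$. Then*

$$\min\{y,\ v+w-1/N\}\le h_v(y)\le\max\{y,\ v-w_0\},$$

*and $h_v^j(y)\le v+\operatorname{clip}(y-v)$ for every $j\ge N$.*

*Proof.* We have $h_v(y)=y+r_N((1-\lambda)(v-y))$. Hence $h_v(y)>y$ exactly when $y<v-w$, and $h_v(y)<y$ exactly when $y\ge v+w$.

If $y<v-w$, then $v-w_0$ is a fixed point above $y$, and monotonicity keeps the orbit at or below it. Otherwise the orbit is nonincreasing and ends at a fixed point, which is at most $v+w_0$. This proves both upper bounds.

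The lower bound is immediate for $y<v+w$. If $y\ge v+w$, the largest point of $V$ strictly below $v+w$ is fixed, and it bounds $h_v(y)$ from below. ∎

### A.2 Proof of Theorem 3.1

We first construct a stage that adds failure probability while keeping the critic low.

**Definition.** Let $S\ge0$ be a random variable. The pair $(p,S)$ is *attainable* if, for every $\xi>0$, some state $x$ of a representable coin process has $p(x)=p$ and satisfies $\Pr(\hat y(x)>S)\le\xi$ under some coupling. The safe state shows that $(0,0)$ is attainable.

**Lemma A.3.** *Let $(p,S)$ be attainable, let $f\in[0,1]$, and suppose that $p'=(1-f)p+f$ is a multiple of $1/M$. Let $S'$ be the mixture of $S$ and the constant $1$ with weights $1-f$ and $f$. If $b\ge0$ satisfies*

$$\mathbb E\operatorname{clip}(S'-b)<-\frac1{2M},$$

*then $(p',\ b+\operatorname{clip}(S'-b))$ is attainable by states with $v\le b$.*

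*Proof.* Take any $\xi\in(0,1)$ small enough that $\mathbb E\operatorname{clip}(S'-b)+3\xi<-1/(2M)$, and choose $x$ as in the definition. To *exit* will mean moving to $x$ with probability $1-f$ and to failure with probability $f$.

Add states $x_0,x_1,\dots$. The state $x_0$ always exits. For $j\ge1$, the state $x_j$ exits with probability $\xi/N$ and otherwise moves to $x_{j-1}$. Each has failure probability $p'$, so every finite initial segment gives a representable coin process.

Suppose that $a\in[0,1]$ is a multiple of $1/M$ and that $v(x_j)\le a$ for all $j\ge j_0$. This holds initially with $a=1$. If a path from $x_j$ exits at $x_i$ to a state $s$, then

$$y(x_j)=h_{v(x_{j-1})}\circ\cdots\circ h_{v(x_i)}(\hat y(s)).$$

For large $j$, the event $j_0\le i\le j-N$ has probability at least $1-2\xi$. We can also couple $S'$ so that $\hat y(s)\le S'$ with probability at least $1-\xi$. Monotonicity and Lemma A.2 give

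$$\Pr\Big(\max\{y(x_j),\hat y(x_j)\}\le a+\operatorname{clip}(S'-a)\Big)\ge1-3\xi.\tag{4}$$

The bound inside (4) is nonnegative, and $y(x_j)\le1$. If $a>b$, it follows that

$$\mathbb E\,y(x_j)\le a+\mathbb E\operatorname{clip}(S'-b)+3\xi<a-\frac1{2M}.$$

Thus $v(x_j)\le a-1/M$ for all large $j$. After at most $M$ repetitions, we reach $a\le b$. Since $a+\operatorname{clip}(S'-a)$ is nondecreasing in $a$ and $\xi$ is arbitrarily small, (4) proves the claim. ∎

*Proof of Theorem 3.1.* **(a)** By (1),

$$\|G_{Y_t}-G_{\bar Y_t}\|_\infty\le\frac1{2N}+\lambda\|G_{Y_{t+1}}-G_{\bar Y_{t+1}}\|_\infty,$$

so the left side is at most $w$. Take $\eta=\nu$ in a representable problem. Every tail probability of $\mathbb E Y_0$ is within $w$ of the true one, which is a multiple of $1/M$. If $N(1-\lambda)>M$, then $w<1/(2M)$, and hence $\mathcal T\nu=\nu$.

If $N(1-\lambda)<1/2$, then (1) gives $\Pi_N((1-\lambda)\mu+\lambda\delta_z)=\delta_z$ for all $\mu$ and $z$. Initializing (2) at a point mass shows that $Y_0=\delta_Z$. Therefore $\hat\eta=\Pi_M\nu=\nu$.

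**(b)** Set $k_0=M$ and $k_{i+1}=k_i-\lfloor\delta k_i/3\rfloor$. We claim that $(1-k_i/M,\ 2iw_0)$ is attainable by states with $v\le2iw_0$. This holds for $i=0$.

For the inductive step, use Lemma A.3 with $f=1-k_{i+1}/k_i\le\delta/3$ and $b=(2i+1)w_0$. Its condition holds because

$$\mathbb E\operatorname{clip}(S'-b)\le-(1-2f)w_0<-(1-\delta)w_0=-\frac1{2M}.$$

The resulting random variable is at most $b+w_0$, which proves the claim.

Since $k_{i+1}\le(1-\delta/3)k_i+1$, we have $k_i\le Me^{-\delta i/3}+3/\delta$. Lemma A.1 yields

$$\mathcal E_{\rm rep}\ge1-e^{-\delta i/3}-\frac3{\delta M}-2iw_0.$$

Choose $i=\lceil(3/\delta)\ln(1/w_0)\rceil$ and use $1/M<2w_0$. The right side is at least $1-(w_0/\delta)(9+6\ln(1/w_0))$, which implies the stated bound.

In the limiting regime, $w_0/w\to1$, $w\to0$ and $\liminf\delta\ge1-s$. The bound therefore tends to $1$. ∎

### A.3 Proof of Theorem 3.2

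The upper bound comes from an exponential inequality that every backward step preserves. Let $\varphi(a)=ue^{a/u-1}$, so that $\varphi(a)\ge a$.

**Lemma A.4.** *Let $y,y'$ be random variables in $[0,1]$ with $y'\ge\min\{y,\mathbb Ey+u\}$. If $\mathbb E(a-y)_+\le\rho\varphi(a)$ for every $a\in[0,1]$, then the same holds for $y'$.*

*Proof.* Put $b=\mathbb Ey+u$. If $a\le b$, then $(a-y')_+\le(a-y)_+$. If $b<a\le1$, then $\rho\varphi(b)\ge\mathbb E(b-y)_+\ge u$, and so

$$\mathbb E(a-y')_+\le a-b+\mathbb E(b-y)_+\le\rho\varphi(b)\left(1+\frac{a-b}u\right)\le\rho\varphi(a).\qquad∎$$

*Proof of Theorem 3.2.* **Upper bound.** Run (2) with the critic $\hat\eta$ from $x_0=x$. For $z\in\mathbb R$, put

$$y(x,z)=G_{Y_0}(z),\qquad v(x,z)=G_{\hat\eta(x)}(z)=r_M(\mathbb E\,y(x,z)).$$

Given the successor $x'$, let $z'=(z-(1-\gamma)c(x,x'))/\gamma$. The conditional law of $y(x,z)$ is that of $h_{v(x',z')}(y(x',z'))$. Since $|v-\mathbb Ey|\le1/(2M)$, Lemma A.2 gives, at every pair $(x,z)$,

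$$\min\{y,\mathbb Ey+u\}\le h_v(y)\le\max\{y,\mathbb Ey-u\}.\tag{5}$$

Let $Z_T$ be the sum of the first $T$ terms of $Z$. We claim that for all $x,z$ and $a\in[0,1]$,

$$\mathbb E(a-y(x,z))_+\le\varphi(a)\Pr\nolimits_x(Z_T\le z).$$

For $T=0$, this follows from $y(x,z)=1$ when $z<0$, and from $a\le\varphi(a)$ otherwise. To pass from $T$ to $T+1$, apply Lemma A.4 at $(x',z')$ using (5), and average over $x'$.

Let $T\to\infty$ and choose $a=u(1-\ln u)=1-g(u)\in[0,1]$. Then $\varphi(a)=1$, so

$$\Pr\nolimits_x(Z>z)-\mathbb E\,y(x,z)\le g(u).$$

Apply the same induction to $1-y$, using the other side of (5) and the event $\{Z_T+\gamma^T>z\}$. Its base case holds because $y(x,z)=0$ for $z\ge1$. This gives

$$\mathbb E\,y(x,z)-\Pr\nolimits_x(Z\ge z)\le g(u).$$

Hence $|G_{\hat\eta(x)}(z)-G_{\nu(x)}(z)|\le g(u)+1/(2M)$ for almost every $z$. Integration proves the bound, and also gives $\limsup\mathcal E_{\rm rep}\le g(w_*)$.

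**Matching limit.** Since $g(1)=0$, assume $w_*<1$ and fix $s\in(w_*,1)$. Define

$$m_k=\left(w_0+\frac1M\right)\sum_{j=k}^{M-1}\frac1j.$$

We have $w_0\to w_*$ and $m_{\lceil sM\rceil}\to w_*\ln(1/s)<w_*$. For large $M$, it follows that $m_k+1/M\le w_0$ whenever $k\ge\lceil sM\rceil$.

For $k=M,M-1,\dots,\lceil sM\rceil$, we construct an attainable pair $(1-k/M,S_k)$ with $\mathbb ES_k\le m_k$ and $v\le m_k+1/M$. Start with $S_M=0$. To pass from $k$ to $k-1$, take $f=1/k$ and $b=m_{k-1}+1/M$. Since $S_k-b\ge-w_0$, clipping cannot increase it. Therefore

$$\mathbb E\operatorname{clip}(S'-b)\le(1-f)(m_k-b)+fw_0=-\frac1M.$$

Lemma A.3 gives $S_{k-1}=b+\operatorname{clip}(S'-b)$, whose mean is at most $m_{k-1}$.

By Lemma A.1, $\liminf\mathcal E_{\rm rep}\ge1-s+w_*\ln s$. Letting $s\downarrow w_*$ completes the proof. ∎

### A.4 Proof of Theorem 3.3

*Proof.* **Upper bound.** By (1), $\Pi_N$ moves a law by at most $1/(2N)$ in $W_1$. Thus

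$$W_1(Y_t,\bar Y_t)\le\gamma\left(\frac1{2N}+\lambda W_1(Y_{t+1},\bar Y_{t+1})\right),$$

and $W_1(Y_0,\bar Y_0)\le\gamma/(2N(1-\gamma\lambda))$.

Let $d$ be the error of the problem. Comparing (3) for $\hat\eta$ and $\nu$ gives

$$d\le\frac1{2M}+\frac\gamma{2N(1-\gamma\lambda)}+\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\,d.$$

Together with $d\le1$, this implies $d\le B$. Under a $W_1$-optimal coupling, the two returns have mean squared difference at most $d$. Their standard deviations therefore differ by at most $\sqrt d$, and their mean-std values by at most $B+\kappa\sqrt B$.

**First example.** A single coin with $p=1/(3M)$ has $v=0$. By Lemma A.1 and $\gamma\ge1/2$, the mean is underestimated by at least $1/(6M)$ and the standard deviation by at least $1/(5\sqrt M)$.

**Second example.** The hypothesis gives $w\le1/3$, with $w=0$ when $N=\infty$. Set

$$v_0=\frac{\lfloor Mw\rfloor}M,\qquad\theta=v_0+\frac1{2M},\qquad\epsilon=\frac{(1-\lambda)\theta}4,\qquad t=\left\lfloor\min\left\{\frac1{1-\gamma},\frac1{8\epsilon}\right\}\right\rfloor.$$

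Then $\max\{w/2,1/(2M)\}\le\theta\le5/6$. We have

$$B\le\min\left\{1,\frac1M+\frac{32\epsilon}{1-\gamma}\right\}\le\frac2M+64t\epsilon.\tag{6}$$

For $t\ge1$, the last step holds because the floor loses at most a factor of two. If $t=0$, then $\theta>1/2$, so $M\le2$ and the step is immediate.

If $t\epsilon\le5/M$, the first example and (6) prove both lower bounds. Assume from now on that $t\epsilon>5/M$, so that $B\le65t\epsilon$.

Let $x_0$ move to failure with probability $\theta/4$ and to the safe state otherwise. For $1\le j\le t$, let $x_j$ move to failure with probability $\epsilon$ and to $x_{j-1}$ otherwise. Since $j\epsilon\le1/8$,

$$\Delta_j:=p(x_j)-\theta/4=(1-\theta/4)\big(1-(1-\epsilon)^j\big)\in[0.7j\epsilon,\ j\epsilon].$$

We show by induction that $v(x_j)\le v_0$. For $v\le v_0$, we have $h_v(0)=0$ and $h_v(y)\le\lambda y+2w(1-\lambda)$. Under the inductive hypothesis, a safe path therefore has $y(x_j)=0$. A path that fails from $x_i$ has $y(x_j)\le2w+(1-2w)\lambda^{j-i}$. Hence

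$$\mathbb E\,y(x_j)\le2wp(x_j)+(1-2w)\left(\frac{\theta\lambda^j}4+\epsilon\sum_{i=1}^j\lambda^{j-i}\right)=\frac\theta4+2w\Delta_j<\theta.$$

This gives $v(x_j)\le v_0$ and closes the induction. At $x_t$, it also gives

$$p-v\ge(1-2w)\Delta_t-\frac1{2M}\ge\frac{t\epsilon}{10}.$$

Since $\gamma^{t+1}\ge\gamma^{1+1/(1-\gamma)}\ge1/8$, Lemma A.1 shows that the mean is underestimated by $\Omega(B)$.

If $\gamma\ge\lambda$, then $t\epsilon\ge\theta/16$, and so $p\le\min\{5t\epsilon,1/3\}$. Consequently,

$$\sqrt{p(1-p)}-\sqrt{v(1-v)}\ge\frac{(p-v)(1-p-v)}{2\sqrt p}=\Omega(\sqrt{t\epsilon}).$$

The standard deviation at the same state is therefore underestimated by $\Omega(\sqrt B)$. ∎

### A.5 Proof of Theorem 3.4

Let $L(v)=h_v^N(0)$ and $U(v)=h_v^N(1)$. These are fixed points of $h_v$, with $L(v)\le U(v)$. The assumption on $R$ places every fixed point within $0.01$ of $v$. We first show that an accurate critic forces them much closer.

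**Lemma A.5.** *Under the hypotheses of Theorem 3.4, including $\mathcal E_{\rm rep}\le0.01$, every multiple $b$ of $1/M$ in $[0.4,0.6]$ satisfies $L(b)>b-5/M$ and $U(b)<b+5/M$.*

*Proof.* For $k=1,\dots,M$, form a block of states $x_{k,0},\dots,x_{k,N}$. For $i\ge1$, the state $x_{k,i}$ moves to $x_{k,i-1}$. The state $x_{k,0}$ fails with probability $1/(M-k+1)$. Otherwise it moves to $x_{k-1,N}$, or to the safe state when $k=1$.

Throughout block $k$, we have $p=k/M$. Lemma A.1 therefore gives $|v-k/M|\le0.01$ there.

Let $x$ be the first state in lexicographic order with $v(x)>b$, and let $k$ be its block. Then $b-0.01<k/M\le b+0.01+1/M$. Put $k'=\lfloor M(b-0.03)\rfloor<k$. Every transient state used to compute $y(x)$ has critic value at most $b$. Its map therefore preserves each of the bounds $y\le L(b)$ and $y\le U(b)$. We divide the paths from $x$ into four cases.

1. A safe path has $y(x)\le L(b)$.
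2. A path that fails in a block $j\le k'$ receives $N+1$ maps with critic values at most $b-0.02$. Its value falls to at most $U(b-0.02)\le b-0.01\le L(b)$. Thus $y(x)\le L(b)$.
3. A path that fails in a block $k'<j<k$ has $y(x)\le U(b)$. These paths have total probability at most $(k-k')/(M-k')\le0.06/0.43<0.15$.
4. Failure in block $k$ has probability $1/(M-k+1)\le3/M$.

Write $D=U(b)-L(b)$. Since $v(x)>b$ implies $\mathbb E\,y(x)>b$,

$$b-L(b)<0.15D+3/M.$$

Exchanging the two absorbing states and reversing the inequalities gives

$$U(b)-b<0.15D+3/M.$$

Adding these yields $D<9/M$. Substituting this bound proves the lemma. ∎

*Proof of Theorem 3.4.* Take $q\in[0.45,0.55]$ and put $y=R(q)$. Suppose that $q-y>6(1-\lambda)/M$. The assumption on $R$ then gives $6/M<0.01$. Hence there is a multiple $b$ of $1/M$ in $(y+5/M,\ y+6/M]\subset[0.4,0.6]$.

For this $b$, we have $h_b(y)\le R(q)=y$. The orbit of $0$ thus stays at or below $y$, so $L(b)\le y<b-5/M$. This contradicts Lemma A.5. The case $y-q>6(1-\lambda)/M$ contradicts the bound on $U$ in the same way.

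Each value of $R$ therefore covers a length of at most $12(1-\lambda)/M$ within $[0.45,0.55]$. The value $0$ is not taken there, and $R$ has at most $N$ other values. Hence $12N(1-\lambda)/M\ge0.1$. ∎

### A.6 Proof of Proposition 3.5

*Proof.* With offset $\zeta$, a tail probability $q$ becomes

$$\frac1N\,\big|\{j\in\{0,\dots,N-1\}:Nq>j+\zeta\}\big|.$$

This variable has mean $q$ and variance $d(1/N-d)$, where $d$ is the distance from $q$ to the nearest multiple of $1/N$. In (2), we have $d\le1-\lambda$, because the tail probabilities of $Y_{t+1}$ are such multiples. Each rounding variance is therefore at most $\min\{1/(4N^2),(1-\lambda)/N\}$.

Fix the trajectory and $z$. Unrolling (2) gives

$$G_{Y_0}(z)-G_{\bar Y_0}(z)=\sum_{t\ge0}\lambda^te_t,$$

where $e_t$ is the rounding error at step $t$ and threshold $(f_0\circ\cdots\circ f_t)^{-1}(z)$. Given $\zeta_{t+1},\zeta_{t+2},\dots$, this error has mean zero. The errors are thus centered and uncorrelated. Taking expectations identifies the two operators, and summing the variances gives the stated bound. ∎
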